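# A COUNTING PROOF OF THE LIFTED INEQUALITIES FOR THE INTEGER KNAPSACK COVER POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yaman's results on lifted inequalities for the integer knapsack cover polyhedron, under her hypotheses. For an item whose capacity does not divide the demand, the lifted rounding inequality is valid, and it defines a facet if the smallest capacity is 1. The lifted 2-partition inequalities are valid under the Pochet–Wolsey condition. To prove validity, we mark a periodic set of integers, lay the items end to end, and count the marks that each item can cover. No lifting function, subadditivity test, or mixed integer rounding step is needed.

**Key words.** integer knapsack cover polyhedron, valid inequalities, facets, double counting

**AMS subject classifications.** 90C10, 90C57

## 1. Introduction

This note simplifies the proofs of the main results of Yaman [9]. Let $N=\{1,\dots,n\}$. As in [9], the item capacities $c_i$ and the demand $b$ are positive integers with $c_1<\dots<c_n<b$. The integer knapsack cover polyhedron $PX$ is the convex hull of

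$$X=\Big\{x\in\mathbb Z^n_+:\ \sum_{i\in N}c_ix_i\ge b\Big\}. \tag{1}$$

Pochet and Wolsey [8] introduce the partition inequalities. Along with $x\ge0$, these describe $PX$ when each capacity divides the next. For other capacities, they give a sufficient condition for validity.

Yaman [9] obtains two families by sequence-independent lifting [2]. The *lifted rounding inequalities* define facets when $c_1=1$ (her Theorems 7 and 8). The *lifted 2-partition inequalities* strengthen the partition inequalities with two parts (her Theorem 10 and Proposition 9). For the second family, she starts from an inequality of [8] and computes its lifting function using a structural result of [8] on optimal solutions. One case analysis then shows that a second function is subadditive, and another shows that it majorizes the lifting function.

The shortest earlier route to validity that we know is mixed integer rounding (MIR). The first family consists of MIR inequalities [7]. The second is implied by the two-step MIR inequalities of Dash and Günlük [4]. That derivation sorts the variables into three classes to reach a mixed integer set with three variables. It then applies the simple MIR inequality twice, and that inequality is itself proved by a disjunction. Kianfar and Fathi [6] extend the method to any number of steps, and Kianfar [5] relates it to the partition inequalities and to facets of integer knapsack sets.

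We prove both families directly from (1). The right-hand side of each inequality, suitably scaled, is the number of marked integers in $\{1,\dots,b\}$. Each coefficient bounds the number of marks in an interval as long as the item. The proofs use no outside result.

The inequalities are known, and so is the principle behind the count. Burcsi et al. [3, Lemma 1] observe that the largest number of ones in a factor of a binary word is subadditive in the length of the factor. Subadditive functions are a classical source of valid inequalities (see, e.g., [1, 7]). Our contribution is the choice of marks and the resulting proof, which we have not seen elsewhere. For the facet statement we use Yaman's tight points, written in a common form that makes their independence visible.

Section 2 contains the counting lemma. Sections 3 and 4 treat the lifted rounding and lifted 2-partition inequalities, and section 5 closes with a comparison.

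## 2. A general result on valid inequalities

An *interval of length $a$* is a set of $a$ consecutive integers.

**Lemma 1.** *Let some integers be marked. Suppose that $\{1,\dots,b\}$ contains $\alpha_0$ marks and that, for each $i\in N$, every interval of length $c_i$ contains at most $\alpha_i$ marks. Then $\sum_{i\in N}\alpha_ix_i\ge\alpha_0$ is valid for $PX$.*

*Proof.* Let $x\in X$. Take $x_i$ intervals of length $c_i$ for each $i$, and lay them all end to end, starting at 1. Together they contain at most $\sum_i\alpha_ix_i$ marks. By (1), they cover $\{1,\dots,b\}$. ∎

From now on, fix $j\in N$ such that $c=c_j$ does not divide $b$. Define integers $m,r,q_i,\rho_i$ by

$$b=(m-1)c+r,\quad 0<r<c,\qquad\qquad c_i=q_ic+\rho_i,\quad 0\le\rho_i<c .$$

In the notation of [9], $m=\lceil b/c_j\rceil$, $r=r_j=\rho_j(b)$, and $\rho_i=\rho_j(c_i)$. For $i<j$ we have $q_i=0$ and $\rho_i=c_i$. We write $e_i$ for the $i$th unit vector and $a^+=\max\{a,0\}$.

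## 3. Lifted rounding inequalities

The next statement is Theorem 8 of [9], together with the validity of the inequality concerned, which is numbered (17) there.

**Theorem 1.** *The lifted rounding inequality*

$$\sum_{i\in N}\big(rq_i+\min\{\rho_i,r\}\big)x_i\ge rm \tag{2}$$

*is valid for $PX$. If $c_1=1$, it defines a facet of $PX$.*

*Proof.* Mark the integers congruent to $1,\dots,r$ modulo $c$. There are $rm$ marks in $\{1,\dots,b\}$. An interval of length $c_i$ splits into $q_i$ intervals of length $c$, with $r$ marks each, and a remainder with at most $\min\{\rho_i,r\}$ marks. Lemma 1 gives (2).

Let $c_1=1$. Then $j\ne1$, and the coefficients of $x_1$ and $x_j$ in (2) are 1 and $r$. The point $x^j=me_j$ lies in $X$ and satisfies (2) with equality. So does

$$x^i=e_i+(m-1-q_i)e_j+(r-\rho_i)^+e_1\qquad\text{for each } i\ne j.$$

Indeed, $x^i\ge0$ because $c_i<b$. Its total capacity is $(m-1)c+\max\{\rho_i,r\}\ge b$, and the left-hand side of (2) at $x^i$ is $(m-1)r+\min\{\rho_i,r\}+(r-\rho_i)^+=rm$.

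List the indices with $j$ first and 1 second. These $n$ points then form a triangular matrix with diagonal $m,r,1,\dots,1$, so they are affinely independent. Since $X+\mathbb Z^n_+\subseteq X$, the polyhedron $PX$ has dimension $n$, and (2) defines a facet. ∎

The coefficient of $x_i$ in (2) is at most $r\lceil c_i/c\rceil$. Hence (2) remains valid if any of its coefficients are replaced by numbers at least this large. This gives Theorem 7 and Proposition 2 of [9].

## 4. Lifted 2-partition inequalities

We now bring in a second length $d$, a positive integer. Define integers $k$ and $s$ by

$$r=(k-1)d+s,\qquad 1\le s\le d,$$

so that $k=\lceil r/d\rceil$. The Pochet–Wolsey condition $\lceil r/d\rceil\le\lfloor c/d\rfloor$, which is assumed in [9], says that $kd\le c$. We prove one inequality and then read off those of [9].

**Theorem 2.** *If $kd\le c$, then the inequality*

$$\sum_{i\in N}\Big(kq_i+\min\Big\{k,\ \frac{\rho_i}{s},\ \Big\lceil\frac{\rho_i}{d}\Big\rceil\Big\}\Big)x_i\ge km \tag{3}$$

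*is valid for $PX$.*

*Proof.* Mark the integers in the *runs*

$$pc+td+\{1,\dots,s\},\qquad p\in\mathbb Z,\quad t=0,\dots,k-1 .$$

Successive runs start either $d$ or $c-(k-1)d\ge d$ apart. So the runs are disjoint, and each gap between them has length at least $d-s$. We note three facts.

(a) There are $mks$ marks in $\{1,\dots,b\}$, since the last run with $p=m-1$ ends at $(m-1)c+(k-1)d+s=b$.

(b) An interval of length $c$ contains $ks$ marks, by periodicity.

(c) An interval of length $d$ contains at most $s$ marks, since it either meets at most one run or contains a whole gap.

Split an interval of length $c_i$ into $q_i$ intervals of length $c$, with $ks$ marks each, and a remainder of length $\rho_i<c$. The remainder has at most $ks$ marks by (b), at most $\rho_i$ marks by its length, and at most $s\lceil\rho_i/d\rceil$ marks by (c). Apply Lemma 1 with (a), and divide by $s$. ∎

**Corollary 1.** *Let $d=c_l$ with $l<j$, and suppose that $kd\le c$. Partition $N$ into $N^-$, $N^+$, and $N^0$, where $i<j$ for all $i\in N^-$. Then the following inequalities are valid for $PX$:*

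$$\sum_{i\in N^-}\min\Big\{\Big\lceil\frac{c_i}{d}\Big\rceil,k\Big\}x_i+k\sum_{i\in N^+}\Big\lceil\frac{c_i}{c}\Big\rceil x_i+\sum_{i\in N^0}\Big(kq_i+\min\Big\{\frac{\rho_i}{s},k\Big\}\Big)x_i\ge km, \tag{4}$$

$$\sum_{i<l}\min\Big\{\frac{c_i}{s},k\Big\}x_i+\sum_{l\le i<j}\min\Big\{\Big\lceil\frac{c_i}{d}\Big\rceil,\frac{c_i}{s},k\Big\}x_i+\sum_{i\ge j}\Big(kq_i+\min\Big\{\frac{\rho_i}{s},k\Big\}\Big)x_i\ge km. \tag{5}$$

*Proof.* The minimum in (3) is at most $k$ and vanishes when $\rho_i=0$. So the coefficient of $x_i$ in (3) is at most $k\lceil c_i/c\rceil$, which deals with $N^+$. Every other coefficient in (4) and (5) is that of (3) with at most one term omitted from the minimum. ∎

Take $l=j_{min}$ in the notation of [9]. If $d$ does not divide $r$, then $s=\rho_{j_{min}}(r_j)$. In this case (4) and (5) are the lifted 2-partition inequalities (36) and (37) of Theorem 10 and Proposition 9 in [9]. If $d$ divides $r$, then $s=d$ and $kd=r<c$, and (4) is inequality (34) of Theorem 9 in [9].

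*Remark.* In the last step of the proof of Theorem 2, we may instead cut the remainder into $\lfloor\rho_i/d\rfloor$ intervals of length $d$ and one shorter interval. By (b), (c), and Lemma 1,

$$\sum_{i\in N}\Big(ksq_i+\min\Big\{ks,\ s\Big\lfloor\frac{\rho_i}{d}\Big\rfloor+\min\{s,\ \rho_i\bmod d\}\Big\}\Big)x_i\ge mks \tag{6}$$

is valid whenever $kd\le c$. For $d<r$ not dividing $r$, this is the two-step MIR inequality of [4] for $X$. Thus, on $X$, the count loses nothing compared with that method.

*Example 1.* Let the cover constraint be $x_1+3x_2+4x_3+7x_4+10x_5\ge19$. With $c=7$ and $d=3$, we get $m=3$, $r=5$, and $k=s=2$. The twelve marks in $\{1,\dots,19\}$ are

$$\bullet\bullet\circ\bullet\bullet\circ\circ\ \ \big|\ \ \bullet\bullet\circ\bullet\bullet\circ\circ\ \ \big|\ \ \bullet\bullet\circ\bullet\bullet$$

Intervals of lengths $1,3,4,7,10$ contain at most $1,2,3,4,6$ marks, respectively. Hence $x_1+2x_2+3x_3+4x_4+6x_5\ge12$, which is (6). It implies the lifted 2-partition inequality (5), which after multiplication by 2 reads $x_1+2x_2+4x_3+4x_4+7x_5\ge12$.

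## 5. Conclusion

Both lifted families of [9] express the fact that items covering $\{1,\dots,b\}$ must cover its marks. One run per period gives the lifted rounding inequality, and $k$ runs per period give the lifted 2-partition inequalities. The Pochet–Wolsey condition says exactly that the gap between two periods is no shorter than $d-s$, the gap inside a period.

The count replaces Theorem 6 and Lemmas 1–3 of [9], the majorization arguments in Theorems 7, 9, and 10 there, and the results taken from [2] and [8]. Compared with the MIR derivation, it removes the auxiliary mixed integer set, the classification of the variables, and both rounding steps.

## References

[1] J. Aráoz, L. Evans, R. E. Gomory, and E. L. Johnson, *Cyclic group and knapsack facets*, Math. Program., 96 (2003), pp. 377–408.

[2] A. Atamtürk, *Sequence independent lifting for mixed-integer programming*, Oper. Res., 52 (2004), pp. 487–490.

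[3] P. Burcsi, G. Fici, Zs. Lipták, F. Ruskey, and J. Sawada, *On prefix normal words and prefix normal forms*, Theoret. Comput. Sci., 659 (2017), pp. 1–13; arXiv:1611.09017.

[4] S. Dash and O. Günlük, *Valid inequalities based on simple mixed-integer sets*, Math. Program., 105 (2006), pp. 29–53.

[5] K. Kianfar, *On n-step MIR and partition inequalities for integer knapsack and single-node capacitated flow sets*, Discrete Appl. Math., 160 (2012), pp. 1567–1582.

[6] K. Kianfar and Y. Fathi, *Generalized mixed integer rounding inequalities: Facets for infinite group polyhedra*, Math. Program., 120 (2009), pp. 313–346.

[7] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, New York, 1988.

[8] Y. Pochet and L. A. Wolsey, *Integer knapsack and flow covers with divisible coefficients: Polyhedra, optimization and separation*, Discrete Appl. Math., 59 (1995), pp. 57–74.

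[9] H. Yaman, *The integer knapsack cover polyhedron*, SIAM J. Discrete Math., 21 (2007), pp. 551–572.
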